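# On the rate of convergence of fully connected neural network regression estimates of minimal width learned by gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $(p,C)$-smooth regression function on $\mathbb R^d$, least squares over fully connected ReLU networks attains the minimax rate, up to logarithms, with only $n^{d/(2(2p+d))}$ neurons per layer. This is the square root of the number of parameters that have to be estimated. Such estimates require a global minimization, and the networks in the proofs are built by hand. We show that gradient descent from Gaussian inner weights attains the same rate with the same width, two hidden layers and polynomially many steps, if $d\ge4$, $p\le (d+2)/4$ and the design has a bounded density. The initial output weights are large and symmetric, so the training is lazy. The width is optimal up to logarithms. The range of smoothness is optimal up to an additive constant: beyond $d/4+O(1)$ derivatives, the linearized network no longer approximates at the optimal order.

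## 1 Introduction

The statistical theory of deep learning contains two kinds of results. Those of the first kind use networks of optimal size and assume that the empirical risk can be minimized. Those of the second kind analyze gradient descent and need much larger networks. This article asks when networks of the optimal size can be trained from a random start.

### 1.1 Nonparametric regression

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with values in $\mathbb R^d\times\mathbb R$. From the last $n$ pairs we construct an estimate $m_n$ of $m(x)=\mathbf E\{Y|X=x\}$, and we measure its error by $\int|m_n-m|^2d\mathbf P_X$.

Write $p=q+\beta$ with $q\in\mathbb N_0$ and $0<\beta\le1$. A function is *$(p,C)$-smooth* if its partial derivatives of order $q$ exist and are $\beta$-Hölder continuous with constant $C$. The minimax rate for such functions is $n^{-2p/(2p+d)}$ [20].

### 1.2 Neural networks

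Let $\sigma(y)=\max\{y,0\}$. The class $\mathcal F(L,r)$ consists of the fully connected networks with activation $\sigma$, $L$ hidden layers and at most $r$ neurons per layer. The weights are unrestricted.

### 1.3 The width of the networks

Kohler and Langer [14] proved that networks of width $r$ and logarithmic depth approximate $(p,C)$-smooth functions with error $O(r^{-2p/d})$. Their construction stores Taylor coefficients in the $r^2$ weights between two layers. They deduced that least squares with $r\asymp n^{d/(2(2p+d))}$ is minimax optimal up to logarithms, and they extended this to hierarchical composition models. Related and sharper approximation bounds are given in [16, 17, 22, 23]. All of them use specially constructed weights.

The results on gradient descent use more neurons. Kohler [13] obtains the rate $n^{-2p/(2p+d)+\epsilon}$ for every $p\ge1/2$, with a number of parallel networks that is a high power of $n$. In the tangent kernel regime [6, 12], optimal rates are known for shallow networks with about as many neurons as a random feature method needs [18], and for deep ReLU networks of polynomial width [24]. One hidden layer with fixed or random inner weights approximates at the order $r^{-p/d}$ [9, 15], which is half the exponent above. Bombari, Amani and Mondelli [4] do reach square-root width, for the interpolation of data whose dimension grows with $n$.

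### 1.4 Main results in this article

We show that the order $r^{-2p/d}$ does not need constructed weights. For $d\ge4$ and $p\le(d+2)/4$ it is attained by the linearization of a network with two hidden layers at independent Gaussian weights. Consequently gradient descent attains the minimax rate at the width of [14], with fewer weights than observations. We also prove that the bound on $p$ can be raised by at most an absolute constant.

There are three limitations. The design needs a bounded density. The weights stay close to their initial values, and we do not obtain the dimension reduction of [14] for composition models. The exact additive constant in the threshold $d/4+O(1)$ remains open.

Several tools are borrowed. Duplicated neurons with large opposite output weights appear in [4], and the effect of a large output scale is described in [6]. Integral representations by ReLU ridge functions appear in [1, 15, 19]. Correcting a sampling error with fresh groups of neurons is an idea of [5]. We count points of level sets by local nondeterminism [3]. Couplings of a random network with its Gaussian limit were studied in [8].

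### 1.5 Notation

Throughout, $\Omega\subset\mathbb R^d$ is a fixed ball. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_S$ for the $L_2$ norms on $\mathbb R^d$ and on $S$, and $H^s$ for the $L_2$ Sobolev spaces. Truncation to $[-\beta,\beta]$ is denoted by $T_\beta$.

Positive constants $c$ do not depend on $n$ or $r$ and may change from place to place. Both $n$ and $r$ are assumed large. Put $\ell=\log r$, and write $a\lessapprox b$ for $a\le c\,\ell^c b$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

### 1.6 Outline

Section 2 states the main result. Section 3 presents the approximation theorem, and Section 4 proves its converse. Section 5 proves the main result. The approximation theorem is proved in the appendix.

## 2 Main result

We use the networks
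$$f_{\boldsymbol\theta}(x)=\sum_{j=1}^{2r}o_j\,\sigma\Big(\sum_{i=1}^rV_{ji}\,\sigma(u_i\cdot x+b_i)+V_{j0}\Big)+o_0$$
in $\mathcal F(2,2r)$, where $\boldsymbol\theta$ collects all weights. Let $w_i=(u_i,b_i)\in\mathbb R^{d+1}$, $v_j\in\mathbb R^r$ and $t_j\in\mathbb R$ ($i,j\le r$) have independent standard normal entries, independent of the data. The initial vector $\boldsymbol\theta_0$ consists of these $w_i$ and of
$$V_{ji}=V_{j+r,i}=v_{ji}/\sqrt r,\qquad V_{j0}=V_{j+r,0}=-t_j,\qquad o_j=-o_{j+r}=\alpha,\qquad o_0=0 .$$
Thus $f_{\boldsymbol\theta_0}=0$. All weights are trained by
$$\boldsymbol\theta_{\nu+1}=\boldsymbol\theta_\nu-\lambda\,\nabla_{\boldsymbol\theta}\,\frac1n\sum_{i=1}^n|f_{\boldsymbol\theta_\nu}(X_i)-Y_i|^2,$$
with the convention $\sigma'(0)=0$.

**Theorem 1.** *Let $d\ge4$ and $0<p\le(d+2)/4$. Assume that $X$ has bounded support and a bounded Lebesgue density, that $\mathbf E\exp(c_1Y^2)<\infty$ for some $c_1>0$, and that $m$ is $(p,C)$-smooth. Set*
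$$r=\big\lceil n^{\frac d{2(2p+d)}}\big\rceil,\qquad \alpha=n^{30},\qquad\lambda=(n\alpha)^{-2}.$$
*Let $\tilde m_n$ be the network after $n^9$ steps, and let $m_n=T_{\log n}\tilde m_n$. Then*
$$\mathbf E\int|m_n-m|^2\,d\mathbf P_X\le c\,(\log n)^c\,n^{-\frac{2p}{2p+d}} .$$

The exponents $30$ and $9$ have not been optimized.

**Remark 1.** No training method can use an essentially smaller width. The pseudo-dimension of $\mathcal F(L,r)$ is $O(L^2r^2\log(Lr))$ by [2]. By Theorem 9.4 in [11], for every probability measure and $\epsilon\ge n^{-c}$, the $L_1$ covering numbers satisfy
$$\log\mathcal N_1\big(\epsilon,T_{\log n}\mathcal F(L,r)\big)\le c\,L^2r^2\log(Lr)\log n. \tag{1}$$
On the other hand, there are $\exp(c\epsilon^{-d/p})$ uniformly bounded $(p,C)$-smooth functions at mutual $L_1(\Omega)$ distance at least $3\epsilon$. Hence an estimate of polylogarithmic depth which has the rate of Theorem 1, uniformly over these classes, needs $r\ge n^{d/(2(2p+d))}/(\log n)^c$. For one hidden layer the pseudo-dimension is $O(r\log r)$, and the square of this width is needed.

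**Remark 2.** Suppose that $X$ lies in an unknown $d$-dimensional linear subspace of some $\mathbb R^{d'}$ and has a bounded density there. Then Theorem 1 holds with the intrinsic dimension $d$, because the projections of the $u_i$ onto the subspace are again standard normal.

## 3 Approximation of smooth functions near a random network

Set
$$h(x)=r^{-1/2}\big(\sigma(u_i\cdot x+b_i)\big)_{i\le r},\qquad g_j=v_j\cdot h,\qquad s_j=\mathbf 1\{g_j>t_j\}.$$
Linearizing the network in the weights $V$ gives the functions
$$\mathcal T_r(A)=\Big\{\sum_{j=1}^rs_j\,a_j\ :\ a_j=c_j\cdot h+c_{j0},\quad |c_j|,|c_{j0}|\le r^A\Big\}.$$

**Theorem 2.** *Let $d\ge4$ and $0<p\le(d+2)/4$, and let $f$ be $(p,C)$-smooth. Then*
$$\mathbf E\min_{F\in\mathcal T_r(5)}\|f-F\|_\Omega^2\lessapprox r^{-4p/d}.$$

**Sketch of the proof.** The function $s_ja_j$ jumps across the random surface $\{g_j=t_j\}$, and $a_j$ is the height of the jump. In all of $\Omega$, the first layer resolves only the frequency $r^{1/d}$. Near a single surface it resolves the higher frequency $r^{1/(d-1)}$. Each of the $r$ surfaces therefore carries about $r$ usable parameters. The surfaces depend on the first layer, and a coupling removes this dependence.

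To represent a function of frequency $k$, we cut it into pieces of diameter $1/B$, where $B^{d-1}\asymp k^{d/2}$. The first layer provides a window around each piece. Averaging over the surfaces provides the oscillation inside the window. Near each surface the windows have to be corrected, which creates a bias. The correction has relative size only $(k^{d/2}/r)^{1/2}$, and a vector-valued Bessel inequality transfers this bound to the bias. This estimate lets the admissible smoothness grow with $d$. The remaining error is approximated again with fresh neurons. The complete proof is in the appendix.

## 4 A limit on the smoothness

For $p=d/4$ the error in Theorem 2 is about $r^{-1/2}$. No amount of smoothness improves this exponent by more than $O(1/d)$.

**Theorem 3.** *There is an absolute constant $c^*$ with the following property. Let $A\ge1$ and $d\ge c^*A$, and let $f\in L_2(\Omega)$ not be affine. Then, with probability tending to one as $r\to\infty$,*
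$$\min_{F\in\mathcal T_r(A)}\|f-F\|_\Omega\ge r^{-\frac12-\frac{c^*A}d}.$$

In particular, Theorem 2 is false for $d\ge5c^*$ and $p>d/4+5c^*/2$. The same obstruction applies to the trained network before truncation.

**Corollary 1.** *Let $d\ge30c^*$ and $d/4+15c^*<p\le d$. Keep the other assumptions of Theorem 1, and let $X$ be uniform on $\Omega$ and $m$ not affine on $\Omega$. Then, for some $\epsilon>0$ and with probability tending to one, $\|\tilde m_n-m\|_\Omega^2\ge n^{-2p/(2p+d)+\epsilon}$.*

The corollary is proved in Section 5.

**Proof of Theorem 3.** All integrals are over $\Omega$. Choose a unit vector $e$ and a smooth $\phi$ supported in the interior of $\Omega$ with $\langle f,\partial_e^2\phi\rangle=1$. Set $\kappa=r^{100A/d}$ and take $c^*=2000$, so that $\kappa^{20}\le r$. Write $h_i$ for the coordinates of $h$, and put $h_0=1$.

We will meet $O(r^4)$ error terms which do not depend on $F$ and which, outside an event of negligible probability, have second moment $\lessapprox\kappa^{20-d}$. Call them *small*. By Markov's inequality, with probability tending to one they are all at most $r^{-40A}$. Their combinations with the coefficients of $F$ below are then $O(r^{-10})$, uniformly in $F$. Fix $F=\sum_js_ja_j\in\mathcal T_r(A)$ and set $\varepsilon=\|f-F\|_\Omega+r^{-4}$.

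*In the first step we show that $a_j$ is small near its surface.* Let $\psi$ be bounded and supported in $[-1,1]$, with vanishing moments up to order $d$. Put $\psi_j=\psi(\kappa(g_j-t_j))$. For $G$ not depending on $(v_j,t_j)$, Plancherel's theorem in $t_j$ and Lemma 1 of the appendix give
$$\mathbf E_{v_j,t_j}\langle\psi_j,G\rangle^2\le c\|G\|_\Omega^2\int\kappa^{-2}|\hat\psi(\tau/\kappa)|^2|\tau|^{-d}d\tau\le c\,\kappa^{-d-1}\|G\|_\Omega^2 .$$
So the integrals of $\psi_j$ against $h_if$, $h_ih_{i'}$, $h_ih_{i'}s_{j'}$ and $h_ih_{i'}\psi_{j'}$ are small for $j'\ne j$.

Let $M_j^\pm$ be the integral of $a_j^2$ over $\{0<\pm\kappa(g_j-t_j)\le1\}$, and let $M_j=M_j^++M_j^-$. Then
$$\Big\|\sum_j\psi_ja_j\Big\|_\Omega^2\le c\sum_jM_j+O(r^{-10}).\tag2$$
Choosing $\psi=1$ on $[-1,0]$, the relation $\sum_j\langle\psi_j,a_j^2\rangle=O(r^{-10})$ gives $\sum M_j^-\le c\sum M_j^++O(r^{-10})$. Choosing $\psi=1$ on $[0,1]$ gives
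$$\sum_jM_j^+=\Big\langle\sum_j\psi_ja_j,\,F-f\Big\rangle+O(r^{-10}).$$
With (2) we conclude that $\sum_jM_j\le c\varepsilon^2$.

Now take a smooth $S$ such that $\psi=\mathbf 1_{(0,\infty)}-S$ is of the above type. By (2),
$$\bar F=\sum_jS(\kappa(g_j-t_j))\,a_j\qquad\text{satisfies}\qquad\|\bar F-f\|_\Omega\le c\varepsilon .$$
The function $\bar F$ is continuous, and it is smooth off the hyperplanes $H_i=\{u_i\cdot x+b_i=0\}$. Hence $\partial_e^2\bar F=R+\sum_i\nu_i$, where $R$ is a bounded function and $\nu_i$ is a measure on $H_i$.

*In the second step we bound the measures.* Let $\mathbf n_i=u_i/|u_i|$ and $y_i(x)=(u_i\cdot x+b_i)/|u_i|$. For $G\in L_2(\Omega)$ independent of $w_i$, let $G^\flat(y)$ be its integral over $\{y_i=y\}$. The Fourier slice theorem shows that $\Gamma^2=\int|\tau|^{d-1}|\widehat{G^\flat}|^2d\tau$ has mean $c\|G\|^2_\Omega$ over $w_i$. Split $G^\flat$ at the frequency $\kappa$ and apply Taylor's formula to the low part. This shows that on $[-1/\kappa,1/\kappa]$ the function $G^\flat$ is within $c\kappa^{1-d/2}\Gamma$ of a polynomial of degree $d$.

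Let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$, with sufficiently many vanishing moments on each of $[-1,0]$ and $[0,1]$. Put $\Psi_i=\partial_e^2(\phi\,\chi(\kappa y_i))$. Replace the slices of $G\phi$, $G\partial_e\phi$ and $G\partial_e^2\phi$ by polynomials and integrate by parts in $y$. Up to small errors, and for bounded $q\ge1$, this gives
$$\langle\Psi_i,G\rangle=0,\qquad\langle\Psi_i,\sigma(y_i)^qG\rangle=\mathbf 1\{q=1\}\,(\mathbf n_i\cdot e)^2\int_{H_i}\phi\,G .\tag3$$

On the support of $\Psi_i$ we have $|\kappa v_{ji}h_i|\lessapprox r^{-1/2}$. So, up to a small error, $S(\kappa(g_j-t_j))h_{i'}$ equals its Taylor polynomial in $h_i$ of a sufficiently high fixed degree. Its coefficients are independent of $w_i$, and only its linear term contributes to $\nu_i$. Therefore (3) gives
$$\sum_i\nu_i(\phi)=\Big\langle\sum_i\Psi_i,\bar F\Big\rangle+O(r^{-10}).$$
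By (3), the terms $\langle\Psi_i,f\rangle$ and $\langle\Psi_i,\Psi_{i'}\rangle$ with $i\ne i'$ are small as well. Since $\|\Psi_i\|\le c\kappa^2$, we obtain $|\sum_i\nu_i(\phi)|\le c\kappa^2\sqrt r\,\varepsilon$.

*In the third step we bound $R$.* With $S'$ and $S''$ evaluated at $\kappa(g_j-t_j)$,
$$R=\sum_j\big(\kappa^2S''\,(\partial_eg_j)^2a_j+2\kappa S'\,\partial_eg_j\,\partial_ea_j\big).$$
W.o.p. $|\nabla g_j|\le c\ell$, see (7) below. Integrate against $\phi$ and move the derivative off $a_j$. All resulting terms are $\lessapprox\kappa^2M_j^{1/2}$, except possibly
$$2\kappa\sum_iz_{ji}\int_{H_i}\phi\,S'a_j,\qquad z_{ji}=r^{-1/2}v_{ji}|u_i|(\mathbf n_i\cdot e)^2 .$$

Choose a bounded $\Xi$ supported in $[-1,0]$ with $\int\Xi P=P(0)$ for all polynomials $P$ of degree $d$. On $\{y_i\le0\}$ we have $h_i=0$, so there each $\phi S'h_{i'}$ agrees with a function independent of $w_i$. By the polynomial approximation of slices, the exceptional term equals
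$$2\kappa^2\Big\langle\phi S'a_j,\ \sum_iz_{ji}\,\Xi(\kappa y_i)\Big\rangle+O(r^{-10}).$$
Given the first layer, the last sum is a centered Gaussian field with variance $\lessapprox1$. Its $L_2(\Omega)$ norm is thus $\lessapprox1$ w.o.p. So this term is also $\lessapprox\kappa^2M_j^{1/2}+r^{-10}$, and $|\langle R,\phi\rangle|\lessapprox\kappa^2\sqrt r\,\varepsilon$.

Altogether $1=\langle f,\partial_e^2\phi\rangle\lessapprox\kappa^2\sqrt r\,\varepsilon$, which implies $\|f-F\|_\Omega\ge r^{-1/2}\kappa^{-3}$. ∎

## 5 Proof of Theorem 1

Let $\Omega$ contain the support of $X$, and let $F^*\in\mathcal T_r(5)$ minimize $\|m-F\|_\Omega$. It is independent of the data. Note that $r\le\sqrt n$.

Let $\mathcal A$ be the event on which:

- all $|Y_i|$, and the absolute values of all the standard normal variables, are at most $\log n$;
- all initial arguments of $\sigma$ at the points $X_i$ exceed $n^{-4}$ in absolute value.

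The biases have bounded densities, so $\mathbf P(\mathcal A^c)\le c/n$.

*In the first step we analyze gradient descent on $\mathcal A$.* In the variable $\Delta=\alpha(\boldsymbol\theta-\boldsymbol\theta_0)$ the iteration is gradient descent with step size $n^{-2}$. Put $J(x)=\alpha^{-1}\nabla_{\boldsymbol\theta}f_{\boldsymbol\theta_0}(x)$. Its first-layer components vanish by symmetry, and $|J(x)|^2\le n^2/2$ on $\Omega$. Hence the Hessian of
$$Q(\Delta)=\frac1n\sum_i|J(X_i)\cdot\Delta-Y_i|^2$$
has norm at most $n^2$, and a gradient step for $Q$ is nonexpansive.

We have $F^*=J\cdot\Delta^*$ for some $\Delta^*$ with $|\Delta^*|^2\le2r^{11}$. Let $\bar\Delta_\nu$ be the iterates for $Q$, started at zero. The usual bounds for smooth convex functions give, for $\nu\le n^9$,
$$|\bar\Delta_\nu|^2\le2\nu n^{-2}Q(0)\le(n^4-1)^2,\qquad Q(\bar\Delta_{n^9})\le Q(\Delta^*)+\frac{|\Delta^*|^2}{2n^7}\le Q(\Delta^*)+\frac1n .$$

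For $|\Delta|\le n^4$ the arguments of $\sigma$ move by at most $n^5/\alpha$, so none changes sign at a data point. On this ball $f_{\boldsymbol\theta}(X_i)$ is therefore a cubic polynomial in $\Delta$, and its Hessian has norm at most $n^2/\alpha$. It follows that
$$|f_{\boldsymbol\theta}(X_i)-J(X_i)\cdot\Delta|\le n^{10}/\alpha,\tag4$$
and that the gradients of $Q$ and of the empirical risk differ by at most $n^{12}/\alpha$.

By induction the true iterates satisfy $|\Delta_\nu-\bar\Delta_\nu|\le\nu n^{10}/\alpha\le n^{-11}$ and stay in the ball. So the empirical risk of $\tilde m_n$ exceeds that of $F^*$ by at most $2/n$. The same holds for $m_n$, because $|Y_i|\le\log n$.

*In the second step we bound the $L_2$ error.* Let $Y'=T_{\log n}Y$, let $m'$ be its regression function, and let $R_n$ be the empirical risk for the responses $Y_i'$. The moment condition gives $\int|m-m'|^2d\mathbf P_X\le c/n$.

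Theorem 11.4 in [11], combined with (1), shows that with probability at least $1-1/n$ every $f\in T_{\log n}\mathcal F(2,2r)$ satisfies
$$\int|f-m'|^2d\mathbf P_X\le2\big(R_n(f)-R_n(m')\big)+c\,(\log n)^6\,\frac{r^2}n .$$
On $\mathcal A$ we have $R_n(m_n)\le R_n(F^*)+2/n$. Given the initialization, $R_n(F^*)-R_n(m')$ has mean $\int|F^*-m'|^2d\mathbf P_X$. It is always at least $-4(\log n)^2$, and $|m_n-m'|\le2\log n$. So the exceptional events cost $O((\log n)^2/n)$. Since the density of $X$ is bounded,
$$\mathbf E\int|m_n-m|^2d\mathbf P_X\le c\,\mathbf E\|F^*-m\|_\Omega^2+c\,(\log n)^6\,\frac{r^2}n .$$
Theorem 2 and the choice of $r$ finish the proof. ∎

**Proof of Corollary 1.** The bound $|\Delta_\nu|\le n^4$ on $\mathcal A$ did not use the restriction on $p$. For fixed $x\in\Omega$, with probability $1-O(n^{-19})$ all initial arguments of $\sigma$ at $x$ exceed $n^{-20}$ in absolute value. On $\mathcal A$, (4) then holds at $x$. Otherwise both terms in (4) are $O(n^6)$.

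The output-layer components of $J$ are $O(n^2/\alpha)$, and $r\ge n^{1/6}$. So with probability tending to one, $\tilde m_n$ is within $n^{-3}$ of $\mathcal T_r(30)$ in $L_2(\Omega)$. Now apply Theorem 3 and note that $4p/d>1+60c^*/d$. ∎

## A Appendix: Proof of Theorem 2

### A.1 Notation and auxiliary results

W.o.p. all $|w_i|\le\ell$. We may therefore assume that $W=(w_i)_{i\le r}$ is an i.i.d. sample from $\mu$, the standard normal law conditioned on $|w|\le\ell$. For $w=(u,b)$ put $h_w(x)=\sigma(u\cdot x+b)$ and $H_w=\{u\cdot x+b=0\}$. The pair $(u/|u|,-b/|u|)$ has a bounded density, so $\mu\{\operatorname{dist}(x,H_w)\le\delta\}\le c\delta$.

Until Section A.5 we consider a single neuron of the second layer. We write $g=v\cdot h$ and $s=\mathbf 1\{g>t\}$, and we denote the standard normal density by $\varphi$.

Fix an orthonormal basis $(\psi_I)$ of compactly supported tensor product wavelets with sufficiently high smoothness and sufficiently many vanishing moments [7]. The levels are $j=j(I)\ge0$, and level $0$ includes the scaling functions. Let $P_j$ be the projection onto the levels below $j$.

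Let $\Omega'$ be a ball containing the $3$-neighbourhood of all supports that meet $\Omega$. We only use wavelets whose support meets $\Omega'$. Let $\Omega''$ be a ball containing the $1$-neighbourhood of these supports.

We use two forms of Bernstein's inequality.

**(B1)** (See [21].) Let $\Phi(w)\in\mathbb R^M$ with $M\le r^c$, $|\Phi|^2\le D$ and $\|\int\Phi\Phi^Td\mu\|_{op}\lessapprox1$. Then w.o.p.
$$\Big\|\frac1r\sum_i\Phi(w_i)\Phi(w_i)^T-\int\Phi\Phi^Td\mu\Big\|_{op}\lessapprox\sqrt{D/r}+D/r .$$

**(B2)** (See [10, Chapter 3].) Consider a class of functions of $w$ with bounded pseudo-dimension, absolute values at most $M$ and second moments at most $V$. W.o.p. all empirical means deviate from their expectations by $\lessapprox\sqrt{V/r}+M/r$.

We apply (B2) only to semialgebraic families of bounded complexity, possibly multiplied by one fixed function. It shows that w.o.p. the following hold for all $x,z\in\Omega'$, all unit vectors $e$ and all $r^{-1/2}\le\delta\le\operatorname{diam}\Omega'$:
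$$|h(x)|+|\nabla h(x)|\le c,\qquad|h(x)-h(z)|\ge c|x-z|,\qquad\#\{i:\operatorname{dist}(x,H_{w_i})\le\delta\}\le cr\delta,\tag5$$
$$\#\{i:\ u_i\cdot e\ge1,\ -\delta/2\le u_i\cdot x+b_i\le0\}\ge cr\delta .\tag6$$
Given such a $W$, the gradient of $g$ takes $O(r^d)$ values, each Gaussian with bounded variance. Hence w.o.p.
$$|g|+|\nabla g|\le c\ell\quad\text{on }\Omega'.\tag7$$

**Lemma 1.** *Fix $W$ satisfying (5). Let $\pi$ be one of $1$, $\varphi(g)$, $\varphi(g)\partial_eg$ and $\varphi'(g)\partial_eg$. For every $G\in L_2(\Omega')$ and every square integrable random variable $U$,*
$$\mathbf E\Big|\int_{\Omega'}G\,\pi e^{i\tau g}\Big|^2\le c|\tau|^{-d}\|G\|_{\Omega'}^2,\qquad\big\|\mathbf E\{U\pi e^{i\tau g}\}\big\|_{\Omega'}^2\le c|\tau|^{-d}\,\mathbf E|U|^2 .$$

*Proof.* Weighting the law of $v$ by $\varphi(g(x))\varphi(g(z))$ gives a bounded multiple of a centered Gaussian law with covariance between $cI$ and $I$. The remaining factors of $\pi(x)\pi(z)$ are at most four linear forms in $v$ of bounded norm. Hence
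$$\big|\mathbf E\,\pi(x)\pi(z)e^{i\tau(g(x)-g(z))}\big|\le c\,e^{-c\tau^2|x-z|^2}.$$
Schur's test gives the first inequality, and the second is its dual. ∎

**Lemma 2.** *There is a linear map $\mathcal R$ such that, for $a\in H^{(d+3)/2}$ supported in $\Omega''$,*
$$a=\int\mathcal Ra(w)\,h_w\,d\mu(w)\ \text{ on }\Omega'',\qquad\|\mathcal Ra\|_{L_2(\mu)}\le c\|a\|_{H^{(d+3)/2}} .$$
*If $a=\omega(B(\cdot-z))$ with $B\ge1$ and a fixed $\omega\in C_c^\infty$, then $|\mathcal Ra(w)|\le cB^2(1+B\operatorname{dist}(z,H_w))^{-2}$.*

*Proof.* By Fourier inversion, $a(x)=\int_{S^{d-1}}F_{\mathbf n}(\mathbf n\cdot x)\,d\mathbf n$, where $\hat F_{\mathbf n}(\tau)=c|\tau|^{d-1}\hat a(\tau\mathbf n)$. Take a smooth cutoff $\chi$ equal to $1$ on a large interval, and use
$$(\chi F_{\mathbf n})(y)=\int(\chi F_{\mathbf n})''(y')\,\sigma(y-y')\,dy'.$$
The image of $|u|\,d\mu$ under $w\mapsto(\mathbf n,y')=(u/|u|,-b/|u|)$ has a density that is bounded below for $y'\in\operatorname{supp}\chi$. Let $\mathcal Ra$ be $(\chi F_{\mathbf n})''(y')$ divided by this density. Plancherel's theorem gives the norm bound.

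For the dilated function, $F_{\mathbf n}(y)=F^0_{\mathbf n}(B(y-\mathbf n\cdot z))$. Here $F_{\mathbf n}^0$ and its first two derivatives are $O((1+|y|)^{-2})$, because $|\tau|^{d-1}$ is twice continuously differentiable. ∎

Define $\Phi_I(w)=2^{j(I)(d+3)/2}\langle h_w,\psi_I\rangle$.

**Lemma 3.**

*a) We have $|\Phi_I|^2\lessapprox2^{j(I)}$. If $j(I)\ge1$, then $\Phi_I(w)=0$ unless $H_w$ meets the support of $\psi_I$.*

*b) We have $\|\sum\beta_I\Phi_I\|_{L_2(\mu)}\ge c|\beta|$. If all $I$ have the same level, this norm is also $\lessapprox|\beta|$.*

*c) For $j\ge1$, the function $\eta=(1-P_j)h_w$ satisfies $2^j|\eta(x)|+|\nabla\eta(x)|\lessapprox\mathbf 1\{\operatorname{dist}(x,H_w)\le c2^{-j}\}$.*

*Proof.* Parts a) and c) hold because $h_w$ is $\ell$-Lipschitz and affine on both sides of $H_w$.

For the lower bound in b), put $a=\sum\beta_I2^{-j(I)(d+3)/2}\psi_I$. Then $\|\mathcal Ra\|_{L_2(\mu)}\le c|\beta|$ and $\int\mathcal Ra\sum\beta_I\Phi_I\,d\mu=|\beta|^2$. Now apply the Cauchy–Schwarz inequality.

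For the upper bound, level $0$ is covered by a). Let $G=\sum\beta_I\psi_I$ have level $j\ge1$. The second derivative of $y\mapsto\int G(x)\sigma(\mathbf n\cdot x-y)dx$ is the Radon transform of $G$. The Fourier slice theorem and the vanishing moments give
$$\int\langle h_w,G\rangle^2d\mu\lessapprox\int|\hat G(\xi)|^2|\xi|^{-d-3}d\xi\le c\,2^{-j(d+3)}|\beta|^2 .\qquad∎$$

### A.2 Key step 1: The level sets of a random neuron

**Lemma 4.** *Using additional randomness independent of $t$, one can define a field $g^*$ that is independent of $W$ and has the following properties w.o.p.*

*a) $|g-g^*|\le r^{-1/(d-1)}$ on $\Omega'$.*

*b) For all $\delta\in[r^{-1/(d-1)},1]$, all $y\in\mathbb R$ and all hyperplanes $H$, the set*
$$\{x\in\Omega':|g^*(x)-y|\le\delta,\ \operatorname{dist}(x,H)\le\delta\}$$
*can be covered by $\lessapprox\delta^{2-d}$ balls of radius $\delta$.*

*Proof.* a) Let $\mathcal E_j\subset L_2(\mu)$ be spanned by the $\Phi_I$ of level below $j$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal E_j$, and put $U\phi=r^{-1/2}(\phi(w_i))_{i\le r}$.

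By Lemma 3, the squares of an orthonormal basis of $\mathcal E_j$ sum to $\lessapprox2^{jd}$ at every $w$. By (B1), w.o.p. $U$ preserves inner products on $\mathcal E_j$ up to an operator norm error $\epsilon_j\lessapprox(2^{jd}/r)^{1/2}$. Choose $J$ with $2^{Jd}\asymp r/\ell^{c}$ such that $\epsilon_J\le1/10$.

We construct an exact isometry $U':\mathcal E_J\to\mathbb R^r$ block by block. On $\mathcal E_j\ominus\mathcal E_{j-1}$, compose $U$ with the projection onto $(U\mathcal E_{j-1})^\perp$ and take the isometric factor of the polar decomposition. Both operations change $U$ by $O(\epsilon_j)$ on this block. For exceptional $W$, let $U'$ be any isometry.

Let $\xi$ be an independent isonormal process on $L_2(\mu)$. Put $\phi_x(w)=h_w(x)$ and
$$g^*(x)=v\cdot U'\Pi_J\phi_x+\xi\big((1-\Pi_J)\phi_x\big).$$
Given $W$, this is a centered Gaussian field with covariance $\langle\phi_x,\phi_z\rangle_{L_2(\mu)}$. Hence it is independent of $W$.

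The function $w\mapsto P_jh_w(x)$ lies in $\mathcal E_j$. So Lemma 3 c) gives $\|(1-\Pi_j)\phi_x\|_{L_2(\mu)}\lessapprox2^{-3j/2}$. Together with (5) and the bound for $U$ on $\mathcal E_J$, it also gives $|U(1-\Pi_J)\phi_x|\lessapprox2^{-3J/2}$. Since $g(x)=v\cdot U\phi_x$, the conditional standard deviation of $g(x)-g^*(x)$ is
$$\lessapprox\sum_{j\le J}\epsilon_j2^{-3j/2}+2^{-3J/2}\lessapprox r^{-3/(2d)} .$$
The increments of $g-g^*$ have standard deviation at most $c|x-z|$. By Dudley's bound and Gaussian concentration, the supremum is w.o.p. $\lessapprox r^{-3/(2d)}$ as well. Finally, $3/(2d)>1/(d-1)$ for $d\ge4$.

b) Let $z$ have distance at least $\varrho\le1$ from finitely many other points. Apply Lemma 2 to a bump of radius $\varrho$ and height $1$ at $z$. This gives an element of $L_2(\mu)$ of norm at most $c\varrho^{-3/2}$. It has inner product $1$ with $\phi_z$ and is orthogonal to $\phi_{z'}$ for each of the other points $z'$. So the conditional variance of $g^*(z)$, given the values at these points, is at least $c\varrho^3$.

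Fix $\delta,y,H$ and a maximal $\delta$-separated subset $\mathcal Z$ of $\{x\in\Omega':\operatorname{dist}(x,H)\le c\delta\}$. For each $z'\in\mathcal Z$ we have $\sum_{z\ne z'}|z-z'|^{-3/2}\le c\delta^{1-d}$. Let $\nu$ count the $z\in\mathcal Z$ with $|g^*(z)-y|\le c\ell\delta$. Successive conditioning gives
$$\mathbf E\,\nu(\nu-1)\cdots(\nu-q+1)\le(c\ell q\,\delta^{2-d})^q .$$
With $q=\lceil\ell^2\rceil$ we get $\nu\lessapprox\delta^{2-d}$ w.o.p.

Take a union bound over dyadic $\delta$ and over $\delta$-nets of the levels $|y|\le c\ell$ and of the hyperplanes. By a) and (7), $g^*$ varies by at most $c\ell\delta$ over distances $\delta$. This proves b). ∎

**Lemma 5.** *Fix $W$ satisfying (5) and (6), and let $r^{-1/2}\le\delta\le1$. Let $x_j=x_0+j\delta e$ be consecutive points in $\Omega'$. W.o.p. the number of $j$ with $s(x_j)\ne s(x_{j+1})$ is $\lessapprox1$.*

*Proof.* Put $I_j=g(x_{j+1})-g(x_j)$. By (5), $\operatorname{Var}(I_j-I_i)\lessapprox\delta^3(j-i)$ for $i<j$. So w.o.p. $|I_j-I_i|\le L\delta^{3/2}(j-i)^{1/2}$ for all $i<j$, with some $L\lessapprox1$.

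Suppose that $s$ changes at $i$ and at $j>i$. The last change before $j$ has an increment of sign opposite to $I_j$. Therefore
$$|g(x_j)-t|\le|I_j|\le L\delta^{3/2}(j-i)^{1/2}.$$
By (6), at least $cr\delta(j-i)$ of the functions $h_{w_1},\dots,h_{w_r}$ vanish at $x_0,\dots,x_i$ and are at least $\delta(j-i)/2$ at $x_j$. Given $t,g(x_0),\dots,g(x_i)$, the variance of $g(x_j)$ is thus at least $c\delta^3(j-i)^3$. The displayed bound on $|g(x_j)-t|$ then has conditional probability at most $cL/(j-i)$.

On the event above, the expected number of increasing $q$-tuples of changes is at most $c\delta^{-1}(cL\ell)^{q-1}$. Take $q=\lceil\ell^2\rceil$ and apply Markov's inequality. ∎

### A.3 Key step 2: Windows adapted to a level set

Set
$$p_0=(d+2)/4,\qquad N=r^{2/d}\ell^{-c_0}.$$
The large constant $c_0$ is chosen last, and the constants hidden in $\lessapprox$ do not depend on it before that choice.

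Let $k\in[\ell^3,\ell^3N]$ be a power of two. Let $B$ be the largest power of two not exceeding $k^{d/(2(d-1))}$, and put $D=B^{d-1}$. Then
$$D\asymp k^{d/2},\qquad\sqrt k< B\le k^{2/3}\le k/\ell,\qquad B^3\le D\le r\,\ell^{-(c_0-3)d/2}.$$

Let $Q$ run through the cubes of a grid of side $1/B$ that meet the $1$-neighbourhood of $\Omega$, and let $z_Q$ be their centers. Put $\omega_Q=\omega(B(\cdot-z_Q))$, where $\omega\in C_c^\infty$ is such that $\omega_Q=1$ within distance $1/B$ of $Q$. The natural approximation of $\omega_Q$ by the first layer is $c_Q^0\cdot h$, where
$$c_Q^0=r^{-1/2}\big(\mathcal R\omega_Q(w_i)\big)_{i\le r}.$$

We correct it near the level set of $g^*$ through $Q$. Put $y_Q=\lfloor Bg^*(z_Q)\rfloor/B$ and
$$S_y(\delta)=\{x\in\Omega':|g^*(x)-y|\le\ell^6\delta\}.$$
Let $\Lambda_y$ consist of all $I$ with $2^{j(I)}\le\sqrt k$, together with all $I$ with $2^{j(I)}<B$ whose support meets $S_y(2^{-j(I)})$.

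For a function $a$, let $\tilde a$ be the part of its wavelet expansion whose supports meet $\Omega$. Thus $\tilde a=a$ on $\Omega$. Write $\Delta^2_{\delta e}a=a(\cdot+\delta e)-2a+a(\cdot-\delta e)$.

**Lemma 6.** *W.o.p. there are vectors $c_Q=c_Q^0+c_Q'$, depending only on $W$ and $g^*$, such that $c_Q\cdot h$ and $\omega_Q$ have the same wavelet coefficients on $\Lambda_{y_Q}$, and the following holds. Fix $y$ and real numbers $\gamma_Q$ indexed by the cubes with $y_Q=y$. Put $a=\sum\gamma_Q\,c_Q\cdot h$ and $E=|\gamma|^2/D$. Then*
$$\Big|\sum\gamma_Qc_Q\Big|^2\lessapprox B^3|\gamma|^2,\qquad\Big|\sum\gamma_Qc'_Q\Big|^2\lessapprox B^3\,\frac Dr\,|\gamma|^2,\tag8$$
$$\|\tilde a\|^2\lessapprox B^3E,\qquad\|\Delta^2_{\delta e}\tilde a\|^2\lessapprox(B\delta)^3E\quad(1/r\le\delta\le1),\tag9$$
$$\|\nabla\tilde a\|^2_{S_y(\delta)}\lessapprox B^3\delta E\quad(1/B\le\delta\le1),\tag{10}$$
$$B\|\tilde a\|^2_{S_y(1/B)}+B^{-1}\|\nabla\tilde a\|^2_{S_y(1/B)}\lessapprox E .\tag{11}$$

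*Proof.* Condition on a field $g^*$ satisfying Lemma 4 b). The $w_i$ are still i.i.d. with law $\mu$. By a union bound it suffices to treat one $y$.

*In the first step we construct the correction.* Let $\Phi$ be the orthonormalization of $(\Phi_I)_{I\in\Lambda_y}$ in $L_2(\mu)$, and let $\Psi=B^{-3/2}(\mathcal R\omega_Q)_{y_Q=y}$. Lemmas 2, 3 and 4 b) give
$$|\Phi|^2\lessapprox\sum_{2^j\le\sqrt k}2^{jd}+\sum_{2^j<B}2^j\,2^{j(d-2)}\lessapprox D,\qquad|\Psi|^2\lessapprox B\cdot B^{d-2}=D .$$
For the second bound, sum over the translates of $H_w$ by multiples of $1/B$. Moreover $\|\int\Psi\Psi^Td\mu\|_{op}\le c$, because $\|\sum\gamma_Q\omega_Q\|^2_{H^{(d+3)/2}}\le cB^3|\gamma|^2$.

Let $\hat\Phi$ and $\hat\Psi$ be the matrices with columns $\Phi(w_i)/\sqrt r$ and $\Psi(w_i)/\sqrt r$. Apply (B1) to $(\Phi,\Psi)$. It shows that $\hat\Phi\hat\Phi^T\ge I/2$, that $\|\hat\Psi\|_{op}\le c$, and that
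$$M=\int\Phi\Psi^Td\mu-\hat\Phi\hat\Psi^T\qquad\text{satisfies}\qquad\|M\|_{op}\lessapprox\sqrt{D/r}.$$
Define $c_Q'$ as the columns of $B^{3/2}\hat\Phi^T(\hat\Phi\hat\Phi^T)^{-1}M$. Then $\hat\Phi c_Q=\int\Phi\,\mathcal R\omega_Q\,d\mu$, which says that the wavelet coefficients on $\Lambda_y$ agree. The bounds (8) follow.

*In the second step we bound the wavelet coefficients.* Let $\Lambda$ be a set of indices of one level $j$ with $2^j\le r^2$, determined by $g^*$. Suppose that $\sum_{I\in\Lambda}\Phi_I^2\le D_\Lambda$. Then Lemma 3 b), (B1) and (8) give
$$\sum_{I\in\Lambda}\langle a,\psi_I\rangle^2\lessapprox2^{-j(d+3)}(1+D_\Lambda/r)\,B^3|\gamma|^2 .\tag{12}$$

Let $e_j$ be this sum over the whole level $j$. Here $D_\Lambda\lessapprox2^{jd}$, and we obtain
$$e_j\lessapprox2^{-3j}B^3E\qquad(2^j\le r^2).\tag{13}$$
Indeed, for $2^j>\sqrt k$ this is (12). For $2^j\le\sqrt k$ the coefficients are those of $\sum\gamma_Q\omega_Q$, whose squared norm is at most $cE/B$.

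For $2^j>r^2$, the Cauchy–Schwarz inequality gives $e_j\lessapprox2^{-3j}B^3DE$. These levels satisfy $\sum4^je_j\lessapprox E$ and $\sum e_j\lessapprox r^{-4}E$, which is sufficient for all the assertions.

On level $j$ the operator $\Delta^2_{\delta e}$ has norm $O(\min\{1,4^j\delta^2\})$, so (13) implies (9).

On $S_y(\delta)$, all contributing wavelets with $2^j<1/\delta$ belong to $\Lambda_y$. They contribute at most $cBE$ to (10). The other levels contribute $c\sum4^je_j\lessapprox B^3\delta E$.

In (11), the levels with $2^j<B$ likewise contribute at most $cE$. For $B\le2^j\le r^2$, let $\Lambda$ index the supports that meet $S_y(1/B)$. By Lemma 4 b), a hyperplane meets $\lessapprox B^{d-2}(2^j/B)^{d-1}$ of them. Hence $D_\Lambda\lessapprox2^{jd}/B$, and the sum in (12) is $\lessapprox2^{-3j}B^2E$. Summing with the weights $B+4^j/B$ proves (11). ∎

Call $W$ *regular* if it satisfies (5) and (6), the applications of (B2) in the next proof hold, and the conditional probability that Lemma 4 a) or Lemma 6 fails for some $k$ is negligible. By Markov's inequality, $W$ is regular w.o.p.

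From now on we fix a regular $W$, and expectations are conditional on it. If (7), Lemma 4 a) or Lemma 6 fails, we put $c_Q'=0$. All quantities below have polynomially bounded fourth moments, so this event contributes only negligible terms.

### A.4 Key step 3: Representing one frequency band

Define a Hilbert norm on $L_2(\Omega)$ by
$$\|F\|_*^2=\min_{G\in H^{p_0}(\mathbb R^d)}\Big(\|F-G\|_\Omega^2+N^{-2p_0}\|G\|^2_{H^{p_0}}\Big).$$
It gives little weight to smooth errors, which can be approximated again.

For $F\in L_2(\mathbb R^d)$, take as $G$ the part of $F$ with frequencies $|\xi|\le N$. Since $2p_0\ge3$,
$$\|F\|_*^2\le c\int\min\{1,(1+|\xi|)^3N^{-3}\}\,|\hat F(\xi)|^2d\xi .$$
This yields $\|F\|_*\le cN^{-1}\|F\|_{H^1(\Omega)}$, after extending $F$ from $\Omega$. With $e$ running through the coordinate vectors, it also yields
$$\|F\|_*^2\le cN^{-3}\|F\|^2+c\sum_e\int_{1/N}^1(N\delta)^{-3}\|\Delta^2_{\delta e}F\|^2\,\frac{d\delta}\delta .\tag{14}$$

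Fix an even, nonnegative and nonzero function $\vartheta$ supported in $1\le|\tau|\le2$ such that $\Theta(y)=\int\vartheta(\tau)e^{i\tau y}d\tau$ satisfies $|\Theta(y)|+|\Theta'(y)|\le ce^{-c\sqrt{|y|}}$. A Gevrey bump has this property.

For a standard normal $w$, let $M_1,M_2,M_3$ be the expectations of
$$h_w(x)^2,\qquad h_w(x)\big(h_w(x)-h_w(z)\big),\qquad\big(h_w(x)-h_w(z)\big)^2 .$$
Put $q=M_3-M_2^2/(1+M_1)$. On bounded sets $q\asymp|x-z|^2$, because $M_2^2\le M_1M_3$. Define
$$K(x,z)=\frac{k^d}{\sqrt{2\pi(1+M_1)}}\int\vartheta(\tau)e^{-k^2\tau^2q/2}\,d\tau,\qquad K\rho(x)=\int K(x,z)\rho(z)\,dz .$$

**Lemma 7.** *Let $\rho\in L_2$ be supported in the $1$-neighbourhood of $\Omega$. There is a random vector $\mathbf c$, a function of $(v,t,g^*)$, such that $\mathbf E|\mathbf c|^2\lessapprox k^{2d+4}\|\rho\|^2$ and $Z=s\,(\mathbf c\cdot h)$ satisfies*
$$\mathbf E\|Z\|_*^2+r\,\|\mathbf EZ-K\rho\|_*^2\lessapprox\frac{k^{2p_0}}N\,\|\rho\|^2 .$$

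*Proof.* Assume $\|\rho\|=1$, and set
$$\beta_Q(t)=k^d\int_Q\rho(z)\,\Theta\big(k(t-g(z))\big)dz,\qquad\gamma_Q(t)=\beta_Q'(t)-t\beta_Q(t),\qquad\mathbf c=\sum_Q\gamma_Q(t)\,c_Q .$$
The bound on $\mathbf c$ follows from $|c_Q|\lessapprox B^{3/2}\le k$.

The spectrum of $\beta_Q$ lies in $k\le|\tau|\le2k$. Plancherel's theorem and Lemma 1 give
$$\mathbf E\int\sum_Q\big(\beta_Q^2+k^{-2}(\beta_Q')^2\big)\,dt\le ck^{d-1}.\tag{15}$$
On $Q$ we have $|g-y_Q|\le c\ell/B$. Hence $\beta_Q$ and $\beta_Q'$ are negligible, uniformly and in $L_2$, outside the interval
$$|t-y_Q|\le\ell^5/B .\tag{16}$$
For each $t$, only $O(\ell^5)$ values of $y_Q$ satisfy (16). We may thus apply Lemma 6 to each of these values separately.

*In the first step we bound the second moment.* Let $a$ and $E$ be as in Lemma 6, for a value $y$ satisfying (16). We have
$$\|\Delta^2_{\delta e}(s\tilde a)\|^2\le c\|\Delta^2_{\delta e}\tilde a\|^2+c\sum_\pm\int_{\{s(x)\ne s(x\pm\delta e)\}}\tilde a(x)^2dx .$$
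If $s(x)\ne s(x\pm\delta e)$, the segment between the two points contains a zero $x'$ of $g-t$. On the line through these points,
$$\tilde a(x)^2\le2\tilde a(x')^2+2\delta\int_{[x,\,x\pm\delta e]}|\partial_e\tilde a|^2,\qquad\tilde a(x')^2\le c\int_{[x',\,x'+e/B]}\big(B\tilde a^2+B^{-1}|\partial_e\tilde a|^2\big).$$
By (7), the first segment lies in $S_y(\max\{\delta,1/B\})$ and the second in $S_y(1/B)$.

Integrate Lemma 5 over the starting point $x_0$. It shows that on each line the set of such $x$ has length $\lessapprox\delta$, apart from a part of negligible expected length. Now integrate over all lines parallel to $e$ and use (9)–(11). Up to terms of negligible expectation,
$$\|\Delta^2_{\delta e}(s\tilde a)\|^2\lessapprox\big(\delta+(B\delta)^3\big)E .$$
Since $B^3\le k^2\lessapprox N^2$, (14) gives $\|sa\|_*^2\lessapprox E/N$. With (15) we obtain
$$\mathbf E\|Z\|_*^2\lessapprox\frac{k^{d+1}}{DN}\asymp\frac{k^{2p_0}}N .$$

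*In the second step we decompose the mean.* Since $\varphi\gamma_Q=(\varphi\beta_Q)'$, integration over $t$ gives
$$\mathbf EZ(x)=\mathbf E\Big\{\varphi(g(x))\sum_Q\beta_Q(g(x))\;c_Q\cdot h(x)\Big\}.$$
Put $P=P_{\log_2B}$, $\eta=(1-P)h$ and $\bar\omega_Q=\omega_Q+(1-P)(c_Q^0\cdot h-\omega_Q)$. On $S_{y_Q}(1/B)$ we have $P(c_Q\cdot h-\omega_Q)=0$, and therefore
$$c_Q\cdot h=\bar\omega_Q+c_Q'\cdot\eta .$$
Off this set, $t=g(x)$ violates (16). Thus, up to a term that is negligible in $H^1(\Omega)$,
$$\mathbf EZ(x)=\sum_Q\bar\omega_Q(x)\int_Q\hat K(x,z)\rho(z)\,dz+\eta(x)\cdot V(x),\tag{17}$$
where
$$\hat K(x,z)=k^d\,\mathbf E\,\varphi(g(x))\,\Theta\big(k(g(x)-g(z))\big),$$
$$V(x)=\mathbf E\,\varphi(g(x))\,C(g(x)),\qquad C(t)=\sum_Q\beta_Q(t)\,c_Q' .$$

*In the third step we treat the first term of (17).* A Gaussian integration shows that $\hat K$ is given by the formula for $K$, with each $M_\nu$ replaced by its empirical version $\hat M_\nu$ over $w_1,\dots,w_r$.

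Apply (B2) after dividing by the appropriate power of $|x-z|$. The conditioning on $|w|\le\ell$ has a negligible effect. We obtain
$$|\hat M_\nu-M_\nu|\lessapprox r^{-1/2}|x-z|^{\nu-1},\qquad|\nabla_x(\hat M_\nu-M_\nu)|\lessapprox r^{-1/2}|x-z|^{\max\{\nu-2,0\}} .$$
Hence
$$|\hat K-K|+k^{-1}|\nabla_x(\hat K-K)|\lessapprox r^{-1/2}k^de^{-ck^2|x-z|^2}.$$
The kernel $K$ itself satisfies the same bound without the factor $r^{-1/2}$.

By Lemma 2 and (B2), $c_Q^0\cdot h-\omega_Q$ and its gradient are $\lessapprox(B^3/r)^{1/2}$ on $\Omega'$. So on $\Omega$
$$|\bar\omega_Q-\omega_Q|+B^{-1}|\nabla(\bar\omega_Q-\omega_Q)|\lessapprox\sqrt{D/r}.$$
Finally, for $z\in Q$ we have $\omega_Q(x)=1$ unless $|x-z|\ge1/B\ge\ell/k$, and there the kernels are negligible. By Schur's test, the first term of (17) differs from $K\rho$ by $\lessapprox k\sqrt{D/r}$ in $H^1(\Omega)$.

*In the last step we treat the correction term.* Write $C(t)=\int_{k\le|\tau|\le2k}\hat C(\tau)e^{i\tau t}d\tau$. Apply the second inequality of Lemma 1 to each coordinate of $\hat C(\tau)$, and then use the Cauchy–Schwarz inequality in $\tau$. This allows any dependence of $c_Q'$ on $g$. Together with (8) and (15), it gives
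$$\|V\|_\Omega^2+k^{-2}\|\nabla V\|_\Omega^2\le ck^{1-d}\,\mathbf E\int|C(t)|^2dt\lessapprox B^3D/r .$$
By Lemma 3 c) and (5), $|\eta|+B^{-1}|\nabla\eta|\lessapprox B^{-3/2}$. Hence $\|\eta\cdot V\|_{H^1(\Omega)}\lessapprox k\sqrt{D/r}$.

Altogether, since $k\lessapprox N$,
$$r\,\|\mathbf EZ-K\rho\|_*^2\lessapprox\frac{k^2D}{N^2}\lessapprox\frac{k^{2p_0}}N .\qquad∎$$

### A.5 Key step 4: Summing the bands and iterating

Write $\|\cdot\|_H$ for the norm of $H^{p_0}(\mathbb R^d)$. We first assume that $f\in H^{p_0}$.

*One neuron.* For powers of two $k\in[\ell^3,\ell^3N]$, let $f_k$ be the part of $f$ with frequencies $k/(2\ell^2)<|\xi|\le k/\ell^2$. The first part also includes all lower frequencies. The remainder has $L_2$ norm at most $c(\ell N)^{-p_0}\|f\|_H$.

In the moments $M_\nu(x,x+x')$, substitute $b\mapsto b-u\cdot x$. Then $x$ occurs only in the Gaussian density. So on bounded sets, for fixed $x'$, every $x$-derivative of $M_\nu$ is $O(|x'|^{\nu-1})$. Consequently every $x$-derivative of $K(x,x+x')$ is $O(k^de^{-ck^2|x'|^2})$.

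Let $\pi_k(x)=\int K(x,x+x')\,dx'$, with integration over $|x'|\le\operatorname{diam}\Omega'$. On $\Omega'$ this function is bounded below and has bounded derivatives, uniformly in $k$. Let $\zeta$ be smooth, equal to $1$ on $\Omega$ and supported in its $1$-neighbourhood. Put $\rho_k=\zeta f_k/\pi_k$. Then $k^{p_0}\|\rho_k\|\lessapprox\|f\|_H$, and on $\Omega$
$$K\rho_k(x)-f_k(x)=\zeta(x)\int K(x,x+x')\big(\rho_k(x+x')-\rho_k(x)\big)\,dx' .$$
The right-hand side has $H^{p_0}$ norm at most $ck^{-1}\|f_k\|_{H^{p_0+1}}\le c\ell^{-2}\|f\|_H$.

Apply Lemma 7 to each $\rho_k$ with the same neuron, and let $Z$ be the sum of the $O(\ell)$ results. Then
$$\mathbf E\|Z\|_*^2\lessapprox\frac{\|f\|_H^2}N,\qquad\|\mathbf EZ-f\|_*^2\le c\Big(\ell^{-2}N^{-2p_0}+\frac{\ell^c}{rN}\Big)\|f\|_H^2 .$$

*One group of neurons.* Given $W$, the neurons of the second layer are independent. Let $\bar Z$ be the average of $\lfloor r/(3\ell)\rfloor$ independent copies of $Z$, built from distinct neurons. We have $(rN)^{-1}=\ell^{-c_0d/2}N^{-2p_0}$. So we can now fix $c_0$ such that
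$$\mathbf E\|f-\bar Z\|_*^2\le\tfrac14N^{-2p_0}\|f\|_H^2 .$$
By the definition of the norm, $f=\bar Z+e_1+f^{(1)}$ on $\Omega$, where
$$\mathbf E\|e_1\|_\Omega^2\le\tfrac14N^{-2p_0}\|f\|_H^2,\qquad\mathbf E\|f^{(1)}\|_H^2\le\tfrac14\|f\|_H^2 .$$

*All groups.* Apply the same construction to $f^{(1)}$ with a fresh group of neurons, and repeat it $\lceil2\ell\rceil$ times in total. The errors $e_\nu$ decrease geometrically in mean square, and $2^{-2\ell}\le N^{-p_0}$. By Minkowski's inequality we obtain $F=\sum_js_j\,(c_j\cdot h)$ with
$$\mathbf E\|f-F\|_\Omega^2\le cN^{-2p_0}\|f\|_H^2,\qquad\mathbf E\sum_j|c_j|^2\lessapprox r^6\|f\|_H^2 .\tag{18}$$

Finally, let $f$ be $(p,C)$-smooth with $p\le p_0$. The part of $\zeta f$ with frequencies $|\xi|\asymp\kappa$ has $L_2$ norm $O(\kappa^{-p})$. Hence its part $f_N$ with $|\xi|\le N$ satisfies
$$\|\zeta f-f_N\|\le cN^{-p},\qquad\|f_N\|_H^2\lessapprox N^{2(p_0-p)} .$$
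Applying (18) to $f_N$ gives
$$\mathbf E\|f-F\|_\Omega^2\lessapprox N^{-2p}\lessapprox r^{-4p/d},\qquad\mathbf E\sum_j|c_j|^2\le r^8 .$$
Replace $F$ by zero if $W$ is not regular or if $\sum_j|c_j|^2>r^{10}$. This event has probability $O(r^{-2})$, and $4p/d\le3/2$. The resulting function lies in $\mathcal T_r(5)$ and satisfies the asserted bound. ∎
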